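\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\At}{\mathit{At}}
\newcommand{\EM}{\mathit{EM}}
\newcommand{\body}{\mathit{body}}
\newcommand{\holds}{\mathit{holds}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\modelsht}{\models_{\mathrm{ht}}}

\title{A Short Proof of the Splitting Theorem\\ with Intensionality Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
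\maketitle

\begin{abstract}
The Splitting Theorem of Fandinno and Lierler describes the stable models of a first-order theory through those of finitely many parts, under separability and negativity conditions that are checked in a context approximating the theory.
We give a short, self-contained proof.
It follows a branch of a formula along which two here-and-there interpretations disagree, and this one construction replaces the four structural inductions of the original argument.
The hypotheses are the original ones, with one necessary convention made explicit: negativity also applies to atoms that occur outside every implication.
\end{abstract}

\section{Introduction}

In answer set programming, a problem is encoded as a logic program whose stable models \citep{gl88} are its solutions.
Splitting, which goes back to \citet{lt94}, makes it possible to reason about such a program one part at a time.
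Symmetric forms of splitting were obtained by \citet{oj08} for propositional programs, by \citet{fllp09} for first-order sentences, and by \citet{hl16} for infinitary formulas.
\citet{fl23} proved a version in which different parts may define the same predicate on different arguments, and in which a context can be used to discard dependencies.
It has since been used in the study of parametric modular programs \citep{fls26}.
Informally, their theorem has three hypotheses: no part derives atoms assigned to another part, no chain of positive dependencies changes parts infinitely often, and the context holds in all stable models of the theory.

The proof of that theorem, given in the extended version of their paper, is long.\footnote{Numbered results of \citet{fl23} are cited from the extended version.}
It first establishes splitting into two parts for an auxiliary graph on ground atoms.
This takes three inductions on formulas (their Lemmas~2, 4 and~5), which parallel Lemmas~2--4 of \citet{hl16}.
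A fourth induction, with three simultaneous claims (their Lemma~14), and several transfer lemmas then connect the auxiliary graph with the graph in the statement.
An induction on the number of parts completes the argument.

Here we show that one observation does the work of all four inductions on formulas: \emph{if two here-worlds over the same interpretation disagree on a compound sentence, then they disagree on one of its components}.
For instance, take the sentence
\begin{equation}
\forall W\,\bigl(\body(W)\to\holds(W)\bigr)\to\holds(2),
\label{eq:example}
\end{equation}
a simplified form of the meta-encoding discussed by \citet{fl23}, and an interpretation whose true atoms are $\body(1)$, $\holds(1)$ and $\holds(2)$.
The here-world $\{\body(1)\}$ satisfies~\eqref{eq:example}, and the here-world $\{\body(1),\holds(1)\}$ does not.
They also disagree on the antecedent of~\eqref{eq:example}, then on its instance $\body(1)\to\holds(1)$, and finally on $\holds(1)$.
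We have arrived at an atom on which $\holds(2)$ depends.
In general, the two worlds exchange roles exactly when the branch enters an antecedent, and this determines the polarity of the occurrence where it ends.
Moreover, every sentence on the branch is true in the interpretation, and this supplies the satisfiability condition for an edge of the dependency graph.
We therefore need no auxiliary graph and no intermediate splitting result, and we treat all parts at once.

Walking down a formula on which two inputs disagree is the idea behind the games of \citet{kw90} in circuit complexity.
Our last step, which shrinks a counterexample to stability to a set closed under reachability, comes from earlier splitting proofs (\citealp{fllp09}; \citealp[Lemma~5]{hl16}).
The contribution of this paper is to carry out the walk in the logic of here-and-there and to obtain from it everything that this last step, and the converse direction, require.

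The next two sections review stable models and intensionality statements.
We then state the Splitting Theorem, first for disjunctive programs and then for arbitrary theories.
Complete proofs follow the references; they rely on no earlier result about splitting.

\section{Preliminaries}

Our terminology is that of \citet{fl23}.

\paragraph{Many-sorted first-order theories.}
We work over a many-sorted signature, possibly with subsorts.
Formulas are built from atoms~$p(\bt)$, equalities and~$\bot$ by means of $\wedge$, $\vee$, $\to$, $\forall$ and~$\exists$.
A \emph{negation}~$\neg F$ is the formula $F\to\bot$, and $\top$ is~$\neg\bot$.
A \emph{theory} is a set of sentences.
Both theories and signatures may be infinite.

Given an interpretation~$I$, we add to the signature a name~$d^*$ for each element~$d$ of its domains.
Boldface letters denote tuples, and $\bt^I$ is the tuple of values of the ground terms~$\bt$.
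A \emph{valuation}~$\theta$ assigns to each variable the name of an element of its sort, and $F\theta$ is the sentence obtained by substituting these names for the free variables of~$F$.

One may admit only a fixed class of interpretations and understand ``model'', ``satisfiable'' and ``valid'' relative to it.
The proofs are unaffected, since each of them deals with a single interpretation.
In our examples, integers have their standard meaning.

\paragraph{Here-and-there.}
We use the many-sorted version \citep{flt24} of the logic of \citet{pv05}.
Let $\At(I)$ be the set of atoms~$p(\bd^*)$ true in~$I$.
For a \emph{here-world} $\HH\subseteq\At(I)$, the relation $\langle\HH,I\rangle\modelsht F$ is defined as follows.
\begin{itemize}
\item An atom $p(\bt)$ is satisfied if $p((\bt^I)^*)\in\HH$. An equality is satisfied if it is true in~$I$. The formula~$\bot$ is never satisfied.
\item The clauses for $\wedge$, $\vee$, $\forall$ and $\exists$ are the classical ones, with quantifiers ranging over the names of the appropriate sort.
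\item An implication $F\to G$ is satisfied if $I\models F\to G$ and, in addition, $\langle\HH,I\rangle\not\modelsht F$ or $\langle\HH,I\rangle\modelsht G$.
\end{itemize}
We need three standard properties:
\begin{align}
\langle\HH,I\rangle\modelsht F &\quad\text{implies}\quad I\models F, \tag{P1}\label{P1}\\
\langle\At(I),I\rangle\modelsht F &\quad\text{iff}\quad I\models F, \tag{P2}\label{P2}\\
\langle\HH,I\rangle\modelsht \neg F &\quad\text{iff}\quad I\models\neg F. \tag{P3}\label{P3}
\end{align}
The first two hold for atoms, equalities and~$\bot$, and each of the other clauses preserves them.
The third follows from the first and the clause for implication.
A model~$I$ of a theory~$\Gamma$ is \emph{stable} if $\langle\HH,I\rangle\modelsht\Gamma$ holds for no proper subset~$\HH$ of~$\At(I)$.

\paragraph{Disjunctive logic programs.}
A \emph{disjunctive program} is a set of universal closures of formulas $B\to H$, called its rules.
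Here $H$ is a disjunction of atomic formulas, and $B$ is a conjunction of atomic formulas, each preceded by at most two negations.
The empty disjunction is~$\bot$ and the empty conjunction is~$\top$.

\section{Stable Models with Intensionality Statements}

An \emph{intensionality statement}~$\lambda$ assigns to each predicate symbol~$p$ a formula~$\lambda^p(\bX)$ whose free variables are among variables~$\bX$ standing for the arguments of~$p$.
If a predicate symbol~$q$ occurs in one of these formulas, then $\lambda^q$ is required to be equivalent to~$\bot$.
Intuitively, the theory defines~$p$ on the arguments that satisfy~$\lambda^p$, and takes~$p$ as input on the others.
Let $\EM(\lambda)$ consist of the sentences
\begin{equation}
\forall\bX\,\bigl(\neg\lambda^p(\bX)\to p(\bX)\vee\neg p(\bX)\bigr)
\label{eq:em}
\end{equation}
for all~$p$.
The \emph{$\lambda$-stable models} of~$\Gamma$ are the stable models of $\Gamma\cup\EM(\lambda)$.

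Let $\At(I,\lambda)$ be the set of atoms $p(\bd^*)\in\At(I)$ such that $I\models\lambda^p(\bd^*)$.
The definition can be unfolded in the following familiar way (compare \citealp[Proposition~1]{hl16}, and \citealp[Proposition~3]{fl23}).

\begin{proposition}\label{prop:stable}
A model~$I$ of~$\Gamma$ is $\lambda$-stable iff there is no nonempty $\UU\subseteq\At(I,\lambda)$ such that $\langle\At(I)\setminus\UU,I\rangle\modelsht\Gamma$.
\end{proposition}

A set $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ of intensionality statements is a \emph{partition} of~$\lambda$ if, for every~$p$, the formula~$\lambda^p$ is equivalent to $\lambda_1^p\vee\dots\vee\lambda_n^p$, and $\lambda_i^p\wedge\lambda_j^p$ is equivalent to~$\bot$ whenever $i\neq j$.
In that case $\At(I,\lambda)$ is the disjoint union of the sets~$\At(I,\lambda_i)$.

\section{Splitting Theorem with Intensionality Statements}

The definitions and the two theorems in this section are due to \citet{fl23}.
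Both theorems refer to a directed graph whose vertices are pairs~$(p,\lambda_i)$ with $\lambda_i\in\Lambda$.
The partition~$\Lambda$ is \emph{separable} on such a graph if every infinite walk visits at most one~$\lambda_i$ infinitely often.
Since $\Lambda$ is finite, this means that the second component changes only finitely many times along the walk.

\subsection{Splitting Disjunctive Programs}

An occurrence in a formula is \emph{nonnegated} if it lies inside no negation.
For a disjunctive program~$\Pi$, the vertices of~$\G_\Lambda(\Pi)$ are the pairs~$(p,\lambda_i)$ such that $p$ occurs in~$\Pi$ and $\exists\bX\,\lambda_i^p(\bX)$ is satisfiable.
An edge leads from~$(p,\lambda_i)$ to~$(q,\lambda_j)$ if some rule $B\to H$ of~$\Pi$, with free variables~$\bX$, has an atom~$p(\bt)$ in~$H$ and a nonnegated atom~$q(\br)$ in~$B$ for which
\begin{equation}
\exists\bX\,\bigl(B\wedge p(\bt)\wedge\lambda_i^p(\bt)\wedge\lambda_j^q(\br)\bigr)
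\label{eq:edge.program}
\end{equation}
is satisfiable.
The program is \emph{negative} on an intensionality statement~$\mu$ if
\begin{equation}
\exists\bX\,\bigl(B\wedge p(\bt)\wedge\mu^p(\bt)\bigr)
\label{eq:negative.program}
\end{equation}
is unsatisfiable for each of its rules $B\to H$ and each atom~$p(\bt)$ in~$H$.

\begin{theorem}[Splitting disjunctive programs]\label{thm:programs}
Let $\Pi=\Pi_1\cup\dots\cup\Pi_n$ be a disjunctive program and let $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ be a partition of~$\lambda$.
Assume that $\Lambda$ is separable on~$\G_\Lambda(\Pi)$ and that $\Pi_i$ is negative on~$\lambda_j$ whenever $i\neq j$.
Then an interpretation is a $\lambda$-stable model of~$\Pi$ iff it is a $\lambda_i$-stable model of~$\Pi_i$ for every~$i$.
\end{theorem}

\subsection{Splitting Arbitrary Theories}

Sentence~\eqref{eq:example} is not covered by Theorem~\ref{thm:programs}, because of its nested quantifier and implication.
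For such sentences we need more terminology.
An occurrence in a formula is \emph{positive} if it lies in the antecedents of an even number of implications, and \emph{strictly positive} if it lies in none.
A \emph{rule} of a theory is a strictly positive occurrence of an implication in one of its sentences.

Fix a theory~$\Psi$, the \emph{context}.
Call a formula \emph{possible} if $\Psi$ together with its existential closure is satisfiable.
Let $F^\Psi$ be~$F$ if $F$ is possible, and~$\bot$ otherwise.
Let $o$ be an occurrence of an atom~$p(\bt)$ in~$F$, and let $\bY$ be a tuple of new variables of the same sorts as~$\bt$.
We define a formula~$F^o(\bY)$, leaving its dependence on~$\Psi$ implicit.
If $F$ is not possible, then $F^o(\bY)$ is~$\bot$.
Otherwise, writing $G$ for the immediate subformula of~$F$ that contains~$o$, we set
\[
F^o(\bY)=
\begin{cases}
p(\bt)\wedge\bY=\bt & \text{if $F$ is $p(\bt)$,}\\
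G^o(\bY) & \text{if $F$ is $G\vee E$, $E\vee G$ or $G\to E$,}\\
E^\Psi\wedge G^o(\bY) & \text{if $F$ is $G\wedge E$, $E\wedge G$ or $E\to G$,}\\
\exists X\,G^o(\bY) & \text{if $F$ is $\forall X\,G$ or $\exists X\,G$.}
\end{cases}
\]
Up to the order of conjuncts, this is the formula that \citet{fl23} denote by $\mathit{Sp}_\Psi(F)$, $\mathit{Pnn}_\Psi(F)$ or $\mathit{Nnn}_\Psi(F)$, according to the kind of occurrence.
Once the occurrence is fixed, their three recursions take the same steps, so one notation suffices.

The vertices of the graph~$\G_{\Lambda,\Psi}(\Gamma)$ are the pairs~$(p,\lambda_i)$ such that $\lambda_i^p(\bX)$ is possible.
An edge leads from~$(p,\lambda_i)$ to~$(q,\lambda_j)$ if there are a rule $B\to H$ of~$\Gamma$, a strictly positive occurrence~$o$ of an atom~$p(\bt)$ in~$H$, and a positive nonnegated occurrence~$o'$ of an atom~$q(\br)$ in~$B$, such that
\begin{equation}
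B^{o'}(\bY)\wedge H^{o}(\bZ)\wedge\lambda_j^q(\bY)\wedge\lambda_i^p(\bZ)
\label{eq:edge}
\end{equation}
is possible.
Here $\bY$ and $\bZ$ are disjoint tuples of new variables.

A theory is \emph{$\Psi$-negative} on~$\mu$ if, for each of its rules $B\to H$ and each strictly positive occurrence~$o$ of an atom~$p(\bt)$ in~$H$, the formula
\begin{equation}
B\wedge H^{o}(\bY)\wedge\mu^p(\bY)
\label{eq:negative}
\end{equation}
is not possible.
In this definition, an atom that occurs in a sentence~$F$ of the theory outside every implication is regarded as occurring in the head of the rule $\top\to F$, just as a fact is in a program.

The last convention is not spelled out by \citet{fl23}.
It is needed in the proof of their Lemma~18, which takes every strictly positive atom to come from the head of a rule, and the theorem is false without it.
To see this, take $\Gamma_1=\{p\wedge q\}$ and $\Gamma_2=\Psi=\emptyset$, and let $\lambda_1$ assign~$\bot$ and $\lambda=\lambda_2$ assign~$\top$ to both predicates.
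There are no implications, so all hypotheses would hold vacuously.
Yet $\{p,q\}$ is a $\lambda$-stable model of $\Gamma_1\cup\Gamma_2$ and is not a $\lambda_2$-stable model of~$\Gamma_2$.\footnote{The same example refutes Proposition~2 of that paper, which asserts this direction of splitting without a negativity hypothesis.}

Finally, $\Psi$ is a \emph{$\lambda$-approximator} of~$\Gamma$ if every $\lambda$-stable model of~$\Gamma$ satisfies~$\Psi$.

\begin{theorem}[Splitting Theorem]\label{thm:main}
Let $\Gamma=\Gamma_1\cup\dots\cup\Gamma_n$ be a theory, let $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ be a partition of an intensionality statement~$\lambda$, and let $\Psi$ be a $\lambda$-approximator of~$\Gamma$.
Assume that
\begin{itemize}
\item $\Lambda$ is separable on $\G_{\Lambda,\Psi}(\Gamma)$, and
\item $\Gamma_i$ is $\Psi$-negative on~$\lambda_j$ whenever $i\neq j$.
\end{itemize}
Then, for every interpretation~$I$, the following are equivalent:
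\begin{enumerate}
\item[(i)] $I$ is a $\lambda$-stable model of~$\Gamma$;
\item[(ii)] $I$ satisfies~$\Psi$ and is a $\lambda_i$-stable model of~$\Gamma_i$ for every~$i$.
\end{enumerate}
\end{theorem}

In our running example, let $\Gamma_1$ consist of~\eqref{eq:example}, let $\Gamma_2=\{\body(1),\holds(1)\}$, and let $\Psi$ be empty.
Take $\lambda_1^{\holds}(X)$ to be $X=2$, $\lambda_2^{\holds}(X)$ to be $\neg(X=2)$, $\lambda_1^{\body}$ to be~$\bot$, and $\lambda_2^{\body}$ to be~$\top$.
For the two occurrences of~$\holds$ in~\eqref{eq:example}, the formulas $B^{o'}(Y)$ and $H^o(Z)$ are
\[
\exists W\,\bigl(\body(W)\wedge\holds(W)\wedge Y=W\bigr)
\qquad\text{and}\qquad
\holds(2)\wedge Z=2.
\]
All edges start at $(\holds,\lambda_1)$, so the partition is separable.
Each part is $\Psi$-negative on the statement of the other, and the theorem applies.

\section{Conclusions}

Both directions of the Splitting Theorem can be proved by tracing a disagreement between two here-worlds down to an atom.
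When one of the worlds contains all true atoms, the trace ends at a strictly positive occurrence, which is what negativity controls.
When a smaller world satisfies a sentence and a larger one does not, it ends at a positive nonnegated occurrence in the body of a rule, which is what the dependency graph records.
This also explains the formulas~$F^o$: they collect conditions that the interpretation must meet for a trace to reach~$o$.
The proof keeps the hypotheses apart.
The implication from~(i) to~(ii) does not use separability, and the implication from~(ii) to~(i) uses neither negativity nor the assumption that $\Psi$ is an approximator.

\section{Descents}

Throughout this section, $I$ is a model of the context~$\Psi$, and $\TT$ stands for~$\At(I)$.
Thus a formula~$F$ is possible whenever $I\models F\theta$ for some~$\theta$.
We abbreviate $\langle\HH,I\rangle\modelsht F$ to $\HH\modelsht F$.

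Two here-worlds \emph{disagree} on a sentence if exactly one of them satisfies it.
We call that world the \emph{winner} and the other the \emph{loser}.
Such a sentence is true in~$I$, by~\eqref{P1}.
It is not~$\bot$ or an equality, and by~\eqref{P3} it is not a negation.
If it is an implication $B\to H$, then
\begin{equation}
\text{the loser satisfies $B$ but not $H$, and $I$ satisfies both $B$ and $H$.}
\tag{$*$}\label{star}
\end{equation}
Indeed, since $I\models B\to H$, this is the only way for the loser to falsify the implication.
Then $I\models B$ by~\eqref{P1}, and so $I\models H$.

Suppose that $\HH_1$ and~$\HH_2$ disagree on~$F\theta$.
With $I$ fixed, whether a world satisfies a compound sentence is determined by which of its components it satisfies, the components of a quantified sentence being its instances.
So we can pass to a component on which the worlds disagree, and repeat until we come to an atom.
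This gives a sequence
\[
(F,\theta)=(F_0,\theta_0),\ (F_1,\theta_1),\ \dots,\ (F_m,\theta_m)
\]
such that the worlds disagree on every~$F_k\theta_k$, each $F_{k+1}$ is an occurrence of an immediate subformula of~$F_k$, and $F_m$ is an occurrence~$o$ of an atom~$p(\bt)$.
The valuation changes only when a quantifier is passed, and then only on the quantified variable.
We call this sequence a \emph{descent} from~$(F,\theta)$, and say that it \emph{reaches $p(\bd^*)$ at~$o$}, where $\bd=(\bt\theta_m)^I$.

\begin{lemma}\label{lem:descent}
Let a descent for $\HH_1$ and~$\HH_2$ from~$(F,\theta)$ reach $p(\bd^*)$ at~$o$.
\begin{enumerate}
\item[(a)] The occurrence~$o$ is nonnegated in~$F$, and the winner changes between steps $k$ and $k+1$ iff $F_{k+1}$ is the antecedent of~$F_k$.
\item[(b)] $I\models F_k^o(\bd^*)\theta_k$ for every~$k$.
\item[(c)] If $\HH_1=\TT$, then $o$ is strictly positive in~$F$ and $p(\bd^*)\in\TT\setminus\HH_2$.
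\end{enumerate}
\end{lemma}

\begin{proof}
(a) No $F_k$ is a negation.
The winner of a conjunction or universal sentence satisfies all its components, and the loser of a disjunction or existential sentence satisfies none, so in these cases the winner stays the same.
At an implication, \eqref{star} shows that the winner changes on entering the antecedent and stays the same on entering the consequent.

(b) Each $F_k$ is possible, since $I\models F_k\theta_k$.
For $k=m$ the claim is $I\models p(\bt\theta_m)\wedge\bd^*=\bt\theta_m$, which holds.
Now proceed backwards.
The formula $F_k^o$ is obtained from~$F_{k+1}^o$ by doing nothing, by prefixing~$\exists X$, or by conjoining~$E^\Psi$.
In the second case, $\theta_{k+1}(X)$ is a witness.
In the third, $E$ is a conjunct or the antecedent of~$F_k$, so $I\models E\theta_k$, by $I\models F_k\theta_k$ or by~\eqref{star} respectively; in particular, $E^\Psi$ is~$E$.

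(c) By \eqref{P1} and~\eqref{P2}, $\TT$ is the winner at every step.
Hence $p(\bd^*)\in\TT\setminus\HH_2$, and by~(a) the descent enters no antecedent.
\end{proof}

Let $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ be a partition of~$\lambda$.
Each atom $a=p(\bd^*)$ in~$\At(I,\lambda)$ belongs to exactly one set~$\At(I,\lambda_i)$, and we write $[a]$ for~$(p,\lambda_i)$.
This pair is a vertex of~$\G_{\Lambda,\Psi}(\Gamma)$, because $I\models\lambda_i^p(\bd^*)$.
The next lemma plays the role of Lemma~4 of \citet{hl16}, but refers directly to the graph of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:edge}
Let $\VV\subseteq\UU\subseteq\At(I,\lambda)$.
If $\TT\setminus\UU\modelsht\Gamma$ and $\TT\setminus\VV\not\modelsht\Gamma$, then $\G_{\Lambda,\Psi}(\Gamma)$ has an edge from~$[a]$ to~$[b]$ for some $a\in\VV$ and $b\in\UU\setminus\VV$.
\end{lemma}

\begin{proof}
The two worlds disagree on some sentence of~$\Gamma$, with winner~$\TT\setminus\UU$.
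Take a descent from that sentence, reaching $b=q(\be^*)$ at~$o'$.
Since $\TT\setminus\UU\subseteq\TT\setminus\VV$, the winner on the final atom is~$\TT\setminus\VV$.
Hence $b\in\UU\setminus\VV$, and the winner changes an odd number of times.
By Lemma~\ref{lem:descent}(a), the first change is a step from a rule $F_k=(B\to H)$ of~$\Gamma$ to its antecedent~$B$.
An even number of changes remain, so $o'$ is positive and nonnegated in~$B$.

The loser on $F_k\theta_k$ is still~$\TT\setminus\VV$.
By \eqref{star} and~\eqref{P2}, the worlds $\TT$ and $\TT\setminus\VV$ disagree on~$H\theta_k$.
By Lemma~\ref{lem:descent}(c), a descent for these worlds from~$(H,\theta_k)$ reaches an atom $a=p(\bd^*)\in\VV$ at a strictly positive occurrence~$o$ in~$H$.
Let $[a]=(p,\lambda_i)$ and $[b]=(q,\lambda_j)$.
Applying Lemma~\ref{lem:descent}(b) to both descents, we get
\[
I\models\bigl(B^{o'}(\be^*)\wedge H^o(\bd^*)\wedge\lambda_j^q(\be^*)\wedge\lambda_i^p(\bd^*)\bigr)\theta_k .
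\]
Thus \eqref{eq:edge} is possible, and there is an edge from~$[a]$ to~$[b]$.
\end{proof}

\section{Proof of the Splitting Theorem}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
The sentences of $\EM(\lambda)$ are classically valid.
Let $\UU\subseteq\At(I)$.
By~\eqref{P3}, $\langle\At(I)\setminus\UU,I\rangle$ satisfies the instance of~\eqref{eq:em} at~$\bd^*$ iff $I\models\lambda^p(\bd^*)$ or $p(\bd^*)\notin\UU$.
So it satisfies~$\EM(\lambda)$ iff $\UU\subseteq\At(I,\lambda)$.
The claim is now the definition of a stable model of $\Gamma\cup\EM(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of (i) and~(ii) implies that $I$ is a model of~$\Gamma\cup\Psi$; for~(i) this uses that $\Psi$ is an approximator.
We may therefore use the results and notation of the previous section, and test stability by Proposition~\ref{prop:stable}.

\smallskip
\emph{From (i) to (ii).}
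Suppose that $I$ is not a $\lambda_i$-stable model of~$\Gamma_i$, so that $\TT\setminus\UU\modelsht\Gamma_i$ for some nonempty $\UU\subseteq\At(I,\lambda_i)$.
By~(i), $\TT\setminus\UU$ fails to satisfy some sentence $F\in\Gamma_j$, and necessarily $j\neq i$.
By Lemma~\ref{lem:descent}(c), a descent for $\TT$ and $\TT\setminus\UU$ from~$F$ reaches an atom $p(\bd^*)\in\UU$ at a strictly positive occurrence~$o$.
If some $F_k$ on this descent is an implication, then it is a rule $B\to H$ of~$\Gamma_j$ with $F_{k+1}=H$.
Otherwise $o$ lies outside every implication, and we take $B=\top$, $H=F$ and $k=0$.
In both cases, \eqref{star} and Lemma~\ref{lem:descent}(b) give
\[
I\models\bigl(B\wedge H^o(\bd^*)\wedge\lambda_i^p(\bd^*)\bigr)\theta_k .
\]
This contradicts the assumption that $\Gamma_j$ is $\Psi$-negative on~$\lambda_i$.

\smallskip
\emph{From (ii) to (i).}
Suppose that $\TT\setminus\UU\modelsht\Gamma$ for some nonempty $\UU\subseteq\At(I,\lambda)$.
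Take any $a\in\UU$, say with $a\in\At(I,\lambda_i)$, and let
\[
\VV=\{\,b\in\UU \mid [b]\text{ is reachable from }[a]\text{ in }\G_{\Lambda,\Psi}(\Gamma)\,\}.
\]
Walks of length zero are allowed, so $a\in\VV$.
No edge leads from~$[b]$ to~$[c]$ with $b\in\VV$ and $c\in\UU\setminus\VV$.
By Lemma~\ref{lem:edge}, $\TT\setminus\VV$ satisfies~$\Gamma$, and in particular~$\Gamma_i$.
Since $I$ is a $\lambda_i$-stable model of~$\Gamma_i$, the set~$\VV$ is not contained in~$\At(I,\lambda_i)$.

Thus for every $a\in\UU$ there is a walk from~$[a]$ to some~$[b]$, with $b\in\UU$, whose second component differs from that of~$[a]$.
Concatenating such walks yields an infinite walk along which the second component changes infinitely often.
This contradicts separability.
\end{proof}

\section{Proof of the Theorem for Disjunctive Programs}

\begin{proof}[Proof of Theorem~\ref{thm:programs}]
Take $\Psi=\emptyset$, which approximates every theory.
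Each sentence of~$\Pi$ has exactly one rule $B\to H$, and no atom occurs outside it.
If $o$ is an occurrence of~$p(\bt)$ in the disjunction~$H$, then $H^o(\bZ)$ entails $p(\bt)\wedge\bZ=\bt$.
If $o'$ is a nonnegated occurrence of~$q(\br)$ in the conjunction~$B$, then $B^{o'}(\bY)$ entails $B\wedge\bY=\br$.
So the existential closures of \eqref{eq:edge} and~\eqref{eq:negative} entail \eqref{eq:edge.program} and~\eqref{eq:negative.program}, respectively.
Consequently, every edge of~$\G_{\Lambda,\emptyset}(\Pi)$ is an edge of~$\G_\Lambda(\Pi)$, and a program that is negative on~$\lambda_j$ is $\emptyset$-negative on~$\lambda_j$.
The hypotheses of Theorem~\ref{thm:main} therefore hold, and its conclusion is the claim.
\end{proof}

\end{document}
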